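# Multichannel Sequential Detection in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal may be present in an unknown subset of $K$ independent data streams, and this subset belongs to a given class. The generalized sequential likelihood ratio test is asymptotically optimal for every class, but it solves a combinatorial optimization problem after each observation. We ask how much of this computation is necessary. For first-order optimality, $O(K)$ operations per step always suffice. For the second term of the expected sample size under the null hypothesis, we give an exact answer for identical channels with possibly non-i.i.d. data. The optimal coefficient of this term is a Gaussian width. The coefficients attainable in polynomial time are precisely the upper bounds on that width that can be certified in polynomial time. We deduce that every efficiently recognizable class admits a second-order optimal polynomial-time test if and only if NP is easy on average. Examples show that the loss due to limited computation can be arbitrarily small or, if one-way functions exist, can cancel almost the whole benefit of knowing the structure of the signal.

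## I. Introduction

In many multichannel systems, the set of channels that a signal can occupy has a combinatorial structure. An extended target covers a connected set of pixels. A group of colluding hosts raises the traffic on all links between its members. A coded transmission occupies frequency bins that spell a codeword. Such knowledge is described by a class $\mathcal P$ of subsets of the $K$ channels, and this class is often exponentially large.

Fellouris and Tartakovsky [1] proved that the generalized sequential likelihood ratio test (G-SLRT) and its mixture counterpart asymptotically minimize moments of the sample size, for any class and for general non-i.i.d. models. They also showed that both tests are cheap to run when $\mathcal P$ only bounds the number of affected channels. For other classes, evaluating the G-SLRT statistic can be NP-hard. This does not show that optimal detection is hard, because the data are random and another test might do equally well. We therefore ask: *what sample size can a test achieve if it must run in polynomial time?*

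To first order, the restriction costs nothing. The cost appears in the next term, when there is no signal. Let the channels be identical, let $\beta$ be the permitted probability of missed detection, and let $m$ be the size of the smallest members of $\mathcal P$. The optimal expected sample size under the null hypothesis is approximately

$$\frac{|\log\beta|}{mI_0}+w\,\frac{\sigma\sqrt{|\log\beta|}}{(mI_0)^{3/2}} .$$

Here $I_0$ and $\sigma$ are constants of the channel, and $w$ is the expected maximum weight of a member of size $m$ when the channels receive independent standard normal weights.

Our main result says that a polynomial-time test can achieve this expression with $u$ in place of $w$ if and only if a polynomial-time algorithm can bound the maximum weight from above, validly on every input, with mean $u$ on Gaussian inputs. Consequently, the optimum is attainable exactly when the maximization in the G-SLRT can itself be performed without errors in average polynomial time. We also construct a class for which attaining the optimum is complete for average-case NP.

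For i.i.d. data and a fixed number of hypotheses, square-root terms of this kind were derived in [2], [3]. Related higher-order optimality results appear in [4], [5]. Those results place no restriction on computation. For fixed samples, testing against a class of subsets was studied in [6], and computational barriers to testing have been derived from the planted clique conjecture [7], [8] and from low-degree calculations [9], [10]. Chandrasekaran and Jordan [11] measured the statistical price of convex relaxations in denoising by Gaussian complexities. Trade-offs based on NP-hardness are known in learning theory [12].

The closest ideas to ours are Berthet's observation [13] that refuting random formulas is testing with no type-II error, and the study of Gaussian certification problems by Bandeira, Kunisky and Wein [14]. Our contribution is a two-way reduction between certification and sequential detection that preserves the exact constant, together with the completeness theorem that it yields.

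Section II formulates the problem, and Section III treats first-order optimality. Section IV characterizes the attainable second-order performance. Section V determines the complexity of attaining the optimum. Section VI gives examples, and Section VII concludes. The two main lemmas are proved in the Appendix.

## II. Problem Formulation

We observe $K\ge2$ independent streams in discrete time. Stream $k$ has law $\mathsf P_0^k$ (noise) or $\mathsf P_1^k$ (signal). These laws are equivalent on the first $t$ observations, with log-likelihood ratio (LLR) $Z_t^k$. Under $\mathsf P_0$ all streams are noise. Under $\mathsf P^A$ exactly the streams in $A$ carry a signal, and the corresponding LLR is $Z_t^A=\sum_{k\in A}Z_t^k$.

Let $\mathcal P$ be a nonempty class of nonempty subsets. We denote by $\mathcal C_{\alpha,\beta}(\mathcal P)$ the set of possibly randomized sequential tests $(\tau,d)$ such that

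$$\mathsf P_0(d=1)\le\alpha,\qquad \max_{A\in\mathcal P}\mathsf P^A(d=0)\le\beta .$$

Put $a=|\log\beta|$, $b=|\log\alpha|$ and $\hat Z_t=\max_{A\in\mathcal P}Z_t^A$. The G-SLRT stops at the first exit time $\hat\tau$ of $\hat Z_t$ from $(-a,\,b+\log|\mathcal P|)$. It belongs to $\mathcal C_{\alpha,\beta}(\mathcal P)$ by Ville's inequalities

$$\mathsf P_0(\exists t: Z_t^A\ge x)\le e^{-x},\qquad \mathsf P^A(\exists t: Z_t^A\le -x)\le e^{-x}.\tag{1}$$

All tests constructed below use the alarm time

$$\rho=\inf\Big\{t:\sum_{k}(Z_t^k)^+\ge b+K\Big\}.$$

By (1), $\mathsf P_0(\rho<\infty)\le2^Ke^{-b-K}\le\alpha$. The *test with acceptance time $\nu$* stops at $\min(\rho,\nu)$ and decides $d=0$ if $\nu<\rho$.

To discuss complexity, we consider a sequence of classes $\mathcal P=\mathcal P(K)$ for which $m=\min_{A\in\mathcal P}|A|$ is computable in time polynomial in $K$. We call $\mathcal P$ *recognizable* if membership in it is decidable in polynomial time.

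**Definition 1.** A *feasible test* is a randomized algorithm that, given $K,\alpha,\beta$, implements a test in $\mathcal C_{\alpha,\beta}(\mathcal P)$ and processes the first $t$ observations in time polynomial in $K,a,b,t$.

We describe algorithms in exact arithmetic. Finite precision is discussed in Appendix C.

## III. First-Order Optimality in Linear Time

In this section the channels may differ. As in [1], suppose that for an integer $r\ge1$, positive numbers $I_0^k,I_1^k$, and all $k$ and $\epsilon>0$,

$$\sum_t t^{r-1}\Big[\mathsf P_0^k\big(|Z_t^k/t+I_0^k|>\epsilon\big)+\mathsf P_1^k\big(|Z_t^k/t-I_1^k|>\epsilon\big)\Big]<\infty .\tag{2}$$

Write $I_i^A=\sum_{k\in A}I_i^k$ and $I_*=\min_{A\in\mathcal P}I_0^A$. The following rule resembles the intersection rule of multiple testing [15]. It uses $\mathcal P$ only through the number $I_*$, which is fixed before sampling starts. Given the local LLRs, it takes $O(K)$ operations per step.

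**Theorem 3.1.** *The test with acceptance time*

$$\nu=\inf\{t: Z_t^k\le -aI_0^k/I_*\ \text{ for all }k\}$$

*belongs to $\mathcal C_{\alpha,\beta}(\mathcal P)$. Under (2), it asymptotically minimizes the first $r$ moments of the sample size under $\mathsf P_0$ and every $\mathsf P^A$, $A\in\mathcal P$, as $\alpha,\beta\to0$.*

*Proof.* At time $\nu$ we have $Z_\nu^A\le-a$ for all $A\in\mathcal P$, so (1) bounds the type-II error. Fix $\epsilon>0$. Then

$$\mathsf P_0(\nu>t)\le\sum_k\mathsf P_0^k\Big(\frac{Z_t^k}t>-\frac{I_0^k}{1+\epsilon}\Big)\quad\text{for } t\ge(1+\epsilon)\frac a{I_*},$$

$$\mathsf P^A(\rho>t)\le\sum_{k\in A}\mathsf P_1^k\Big(\frac{Z_t^k}t<\frac{I_1^k}{1+\epsilon}\Big)\quad\text{for } t\ge(1+\epsilon)\frac{b+K}{I_1^A}.$$

By (2), both bounds are summable against $t^{r-1}$. Since $\epsilon$ is arbitrary, for $q\le r$ we obtain $\mathsf E_0\nu^q\le(1+o(1))(a/I_*)^q$ and $\mathsf E^A\rho^q\le(1+o(1))(b/I_1^A)^q$. By [1, Sec. III], $(a/I_*)^q$ and $(b/I_1^A)^q$ are asymptotic lower bounds over $\mathcal C_{\alpha,\beta}(\mathcal P)$. ∎

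From now on we impose the weak balance condition

$$\alpha a\le1,\qquad\beta b\le1,\tag{3}$$

which holds in particular when $\alpha=\beta$. The letter $C$ denotes constants that depend only on the channel model.

**Remark 3.1.** Suppose that the channels are identical and the observations are i.i.d., with LLR increments of mean $I_1$ and finite variance under the signal. Lorden's bound on the overshoot [16] gives $\mathsf E^A\rho\le(b+K)/(|A|I_1)+C$. Wald's bound gives $|A|I_1\mathsf E^A\tau\ge(1-\beta)b-\log2$ for every test in $\mathcal C_{\alpha,\beta}(\mathcal P)$. So under each alternative, all our tests are within $CK$ observations of the optimum.

## IV. Second-Order Performance of Feasible Tests

### A. Assumptions and Definitions

In the rest of the paper all channels follow one fixed model. For constants $I_0,\sigma>0$, put

$$Y_t^k=\frac{Z_t^k+I_0t}{\sigma\sqrt t},\qquad Y_t=(Y_t^1,\dots,Y_t^K),\qquad Y_0=0.$$

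Let $\Phi$ be the standard normal distribution function. We assume:

- **(C1)** $I_0$, $\sigma$ and the LLR can be computed, and a noise path can be simulated, in polynomial time.
- **(C2)** $\sup_t\mathsf E_0(Y_t^k)^4<\infty$, and $\sup_x|\mathsf P_0(Y_t^k\le x)-\Phi(x)|\le Ct^{-\gamma}$ for some $\gamma\in(0,1]$.

For $g\in\mathbb R^K$ write $g_A=\sum_{k\in A}g_k$. Let $G$ be a standard normal vector in $\mathbb R^K$, and define

$$h(g)=\max_{A\in\mathcal P,\ |A|=m}g_A,\qquad w=\mathsf Eh(G),\qquad t_*=\frac a{mI_0},\qquad s=\frac{\sigma\sqrt{t_*}}{mI_0}.$$

**Definition 2.** A test *attains* a sequence $u=u(K)$ if there is a constant $D$ such that

$$\mathsf E_0\tau\le t_*+(u+1/n)\,s\qquad\text{whenever } n\ge K \text{ and } a\ge n^D .$$

Some uniformity in $K$ is essential here, since exhaustive search takes time polynomial in $a$ once $a\ge2^K$.

**Definition 3.** A *certifier of level $n$* is a randomized map $U:\mathbb R^K\to\mathbb R$ such that, for every $g$,

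$$|U(g)|\le\|g\|_1,\qquad \mathsf P\big(U(g)<h(g)\big)\le2^{-n}.$$

A sequence $u$ is *certifiable* if one algorithm evaluates, for all $K$ and $n\ge K$ and in time polynomial in $n$, a certifier of level $n$ with $\mathsf EU(G)\le u+1/n$.

Every certifier of level $n$ satisfies

$$\mathsf E\big(U(G)-h(G)\big)^-\le2K2^{-n}.\tag{4}$$

Replacing $n$ by a constant multiple, and increasing $D$, lets us assume that $n$ is large and turns an error $C/n$ into $1/n$. We do this without further comment.

### B. From Certifiers to Tests and Back

Given $n\ge K$, let

$$\eta=n^{-3},\qquad R=n^3,\qquad \mathcal X=\{-R,-R+\eta,\dots,R-\eta\},\qquad t(x)=\lceil t_*+sx\rceil .$$

Given a certifier $U$, let $\nu$ be the first time $t$ at which one of the following holds:

**(i)** $m\max_kZ_t^k\le-a-1$;

**(ii)** $t=t(x)$ for some $x\in\mathcal X$ and, for a fresh standard normal vector $\xi$,

$$(m+1)\max_kZ_t^k\le-a-1,\qquad\|\xi\|_1\le n^2,\qquad U\Big(\frac{Y_t+\eta\xi}{\sqrt{1+\eta^2}}\Big)\le x-\frac4n .$$

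**Lemma 4.1.** *There is a constant $D$ with the following property. If $n\ge K$, $a\ge n^D$ and $U$ has level $\lceil2a\rceil$, then the test with acceptance time $\nu$ belongs to $\mathcal C_{\alpha,\beta}(\mathcal P)$, and*

$$\mathsf E_0\nu\le t_*+\big(\mathsf EU(G)+C/n\big)s .$$

*If $U=h$, then $\hat\tau\le\nu$.*

The converse assumes nothing about how the test works. A test with very small type-II error cannot afford to accept prematurely even when $Y_t$ falls in a single small cube. Since the channels are independent, we can efficiently simulate paths that end in a prescribed cube and see whether the test accepts.

**Lemma 4.2.** *There is a constant $D$ with the following property. If $n\ge K$ and $a\ge n^D$, then every $(\tau,d)\in\mathcal C_{\alpha,\beta}(\mathcal P)$ yields a certifier of level $n$ with*

$$\mathsf EU(G)\le\frac{\mathsf E_0\tau-t_*}{s}+\frac Cn .$$

*It is evaluated by simulating at most $n^C$ noise paths of length at most $2t_*$ and running the test on some of them.*

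### C. The Attainable Coefficients

We first record the benchmark with unlimited computation.

**Theorem 4.1.** *There is a constant $D$, depending only on the model, such that for every class, all $n\ge K$ and all $a\ge n^D$,*

$$t_*+(w-1/n)s\ \le\ \inf_{\mathcal C_{\alpha,\beta}(\mathcal P)}\mathsf E_0\tau\ \le\ \mathsf E_0\hat\tau\ \le\ t_*+(w+1/n)s .$$

*Proof.* The upper bound is Lemma 4.1 with $U=h$. The lower bound follows from Lemma 4.2 and (4). ∎

**Theorem 4.2.** *For any sequence of classes, a feasible test attains $u$ if and only if $u$ is certifiable.*

*Proof.* Let $u$ be certifiable, and take $n=\lfloor a^{1/D}\rfloor$ with $D$ from Lemma 4.1. If $n\ge K$, use the test of that lemma, which makes polynomially many calls to a certifier of level $\lceil2a\rceil$. Otherwise use rule (i) alone, which is valid by (1). This test is feasible and attains $u$.

Conversely, let a feasible test attain $u$. Take $D$ large enough for both Definition 2 and Lemma 4.2. Given $n\ge K$, choose $\alpha=\beta$ with $n^D\le a\le2n^D$. Lemma 4.2 gives a certifier with mean at most $u+C/n$, and its running time is polynomial in $n$. ∎

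**Remark 4.1.** The set of attainable coefficients depends only on the class. It is the same for all models satisfying (C1) and (C2).

## V. The Complexity of Second-Order Optimality

We call a test *second-order optimal* if it attains $w$. By Theorem 4.1, it suffices that $\mathsf E_0\tau$ exceed the optimum by at most $K^Ca^{1/2-\theta}$ for some $\theta>0$. This is weaker than an excess bounded by a polynomial in $K$, which is the uniform version of the notion in [2]. Our hardness results therefore apply to that notion too.

### A. The Maximization in the G-SLRT Cannot Be Avoided

An *errorless maximizer* takes $g\in\mathbb R^K$ and $n\ge K$, runs in time polynomial in $n$, and either gives up or returns a member of $\mathcal P$ of size $m$. It must satisfy two conditions:

- For every $g$, it returns a set with $g_A<h(g)$ with probability at most $2^{-n}$.
- On input $G$, it gives up with probability at most $1/n$.

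**Theorem 5.1.** *For a recognizable class, the following are equivalent:*

*(a) Some feasible test is second-order optimal.*

*(b) There is an errorless maximizer.*

*For a constant mean shift in white Gaussian noise, both are equivalent to:*

*(c) Some feasible test has expected sample size within $CK^3$ of the optimum under $\mathsf P_0$ and under every $\mathsf P^A$, $A\in\mathcal P$, for all $\alpha,\beta$ satisfying (3).*

*Proof.* **(b)⇒(a).** Run the maximizer with parameter $n^4$. Output $g_A$ if it returns $A$, and $\|g\|_1$ if it gives up. By the Cauchy–Schwarz inequality, this certifier has mean at most $w+2K/n^2$. Apply Theorem 4.2.

**(a)⇒(b).** Theorem 4.2 gives a certifier of level $n^5$ with mean at most $w+n^{-5}$. Put $\delta=n^{-3}$, and call an evaluation *accurate* if $|U-h|<\delta/4$. By (4) and Markov's inequality, an evaluation at $G$ is inaccurate with probability at most $Cn^{-2}$.

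Given $g$, use independent evaluations to form

$$A=\{k:U(g+\delta e_k)-U(g)>\delta/2\},\qquad g'=g-\delta\mathbf 1_A,$$

where $e_k$ is the $k$th unit vector. Return $A$ if $A\in\mathcal P$, $|A|=m$ and $U(g')<g'_A+\delta/2$. Otherwise give up.

Suppose that $A$ is returned and $U(g')\ge h(g')$. Every other member $B$ of size $m$ then satisfies

$$g_B=g'_B+\delta|A\cap B|<g'_A+\delta/2+\delta(m-1)<g_A .$$

So for every $g$, a wrong answer has probability at most $2^{-n}$.

To bound the probability of giving up, we use the isolation argument of [17]. Condition on all coordinates of $G$ except $G_k$. If some but not all members of size $m$ contain $k$, the best weight among those containing $k$, minus the best weight among the others, equals $G_k$ plus a constant. The two heaviest members differ in some coordinate. Hence their weights differ by at most $K\delta$ with probability at most $K^2\delta\le1/n$.

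Let $E$ be the set of $g$ for which this gap exceeds $K\delta$ and $\|g\|_1\le n^2$. Then $\mathsf P(G\notin E)\le C/n$. For $g\in E$, the maximizer $A^*(g)$ remains the unique maximizer at every $g+\delta e_k$ and at $\psi(g)=g-\delta\mathbf 1_{A^*(g)}$. The algorithm therefore returns $A^*(g)$ if all its evaluations are accurate.

The law of $G+\delta e_k$ is within $\delta$ of that of $G$ in total variation, so the first $K+1$ evaluations are accurate except with probability $C/n$. For the last one, note that $\psi$ is a piecewise translation. It is injective on $E$ because $A^*(\psi(g))=A^*(g)$. Thus on $\{G\in E\}$, the density of $\psi(G)$ is at most $\exp(\delta n^2+\delta^2m/2)\le e$ times the standard normal density. The last evaluation contributes at most $Cn^{-2}$ to the failure probability.

**(c)⇒(a)** follows from Theorem 4.1.

**(b)⇒(c).** Here $Y_t$ is standard normal under $\mathsf P_0$. At each time $t\ge1$, run the maximizer on $Y_t$ with parameter $n_t=K+\lceil2a\rceil+(t+1)^2$. Accept if it returns a set with $Z_t^A\le-a-1$ and also $(m+1)\max_kZ_t^k\le-a-1$. The type-II error is at most $e^{-a-1}+\sum_t2^{-n_t}\le\beta$. Remark 3.1 covers the alternatives.

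If $|Z_t^k+I_0t|\le I_0t/(2m+1)$ for all $k$, then

$$(m+1)\max_kZ_t^k\le m\min_kZ_t^k\le\hat Z_t .$$

By the Gaussian tail bound, the null probabilities that this condition fails sum over $t$ to at most $CK^3$. Also $\sum_t1/n_t\le1$. The acceptance time therefore has null mean at most $\mathsf E_0N+CK^3$, where

$$N=\#\{t\ge0:\hat Z_t>-a-1\}.$$

Now take any $(\tau,d)\in\mathcal C_{\alpha,\beta}(\mathcal P)$ with $\mathsf E_0\tau<\infty$, and put $y=(\hat Z_\tau+a+1)^+$. Then

$$N\le\tau+\sum_k\#\{j\ge0:Z^k_{\tau+j}-Z^k_\tau>-y\}.$$

By the strong Markov property, $\mathsf E_0N\le\mathsf E_0\tau+CK(1+\mathsf E_0y)$. A change of measure and a union bound give

$$\mathsf P_0(d=0,\ \hat Z_\tau+a>K+v)\le e^{-v},\qquad\mathsf P_0(\hat Z_\tau>K+v)\le e^{-v}.$$

Using the second bound on $\{d=1\}$, we get $\mathsf E_0y\le\alpha a+CK$. By (3), $\mathsf E_0N\le\mathsf E_0\tau+CK^2$, which proves (c). ∎

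**Remark 5.1.** In white Gaussian noise there is thus a dichotomy. Either a feasible test has excess $O(K^3)$, or no feasible test has excess $K^Ca^{1/2-\theta}$ for any $C$ and $\theta>0$.

### B. Completeness for Average-Case NP

We say that *NP is easy on average* if every language in NP has a randomized algorithm with the following properties. Given $x\in\{0,1\}^\ell$ and $n\ge\ell$, it answers or gives up in time polynomial in $n$. For every $x$, it answers wrongly with probability at most $2^{-n}$. For uniform $x$, it gives up with probability at most $1/n$.

Up to routine amplification, this is the randomized form of Levin's notion [18]. By the theorem of Impagliazzo and Levin [19], it is equivalent to $\mathrm{DistNP}\subseteq\mathrm{AvgBPP}$; see [20].

We now embed the bounded halting problem in a class $\mathcal P^*$. Fix an injective, polynomially bounded encoding $\langle i,j,l\rangle\ge4\max(i,j,l)^9$ of triples of positive integers, computable and invertible in polynomial time.

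For $K=\langle i,\ell,L\rangle$ with $\ell\le L$, set aside $L$ pairs of blocks, each block containing $L^8$ channels, and $L$ pairs of single channels. For $x,y\in\{0,1\}^L$, let $A(x,y)$ contain one block from each pair as selected by $x$, and one single channel from each pair as selected by $y$. The class $\mathcal P^*$ consists of $A(0,0)$ and all $A(x,y)$ such that the $i$th Turing machine accepts $(x_1\dots x_\ell,\,y)$ within $L$ steps. For other $K$, let $\mathcal P^*=\{\{1\}\}$. This class is recognizable.

**Theorem 5.2.** *For any model satisfying (C1) and (C2), the following are equivalent:*

*(a) NP is easy on average.*

*(b) Every recognizable class admits a feasible second-order optimal test.*

*(c) The class $\mathcal P^*$ admits a feasible second-order optimal test.*

*Proof.* **(a)⇒(b).** We show that $w$ is certifiable. Given $n\ge K$, let $M$ be the least power of two with $M\ge n^4$. Let $q(i)$ be a rational number within $1/M$ of $\Phi^{-1}((i+\frac12)/M)$. Put

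$$i_k=\lfloor M\Phi(g_k)\rfloor,\qquad\bar g_k=q(i_k).$$

For $g=G$, the bits of $i_1,\dots,i_K$ are uniform, and $\mathsf E\|G-\bar G\|_1\le CK\sqrt{\log M}/M\le C/n$.

Let $x_j$ be the $j$th point of $\mathcal X$. Consider the strings of length $\langle K,n,j\rangle$ whose first $K\log_2M$ bits encode a vector $\bar g$ with $h(\bar g)>x_j$. They form a language in NP, since a member of $\mathcal P$ serves as a witness.

For each $j$, pad the code of $\bar g$ with random bits and run the algorithm for this language with a parameter that is polynomial in $n$ and at least $n^{12}$. Let $V$ be the least $x_j$ receiving the answer "no", with $V=\infty$ if there is none. Output $V+\|g-\bar g\|_1$, truncated to $[-\|g\|_1,\|g\|_1]$.

The output is at least $h(g)$ unless some answer is wrong, so this is a certifier of level $n$. We always have $|h(\bar g)|<R-\eta$. So if all $2n^6$ queries are answered correctly, the output is at most $h(g)+2\|g-\bar g\|_1+\eta$. On input $G$ this fails with probability at most $Cn^{-6}$. By the Cauchy–Schwarz inequality, the mean output is at most $w+C/n$.

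**(b)⇒(c)** is immediate.

**(c)⇒(a).** By Theorem 5.1, $\mathcal P^*$ has an errorless maximizer. Let machine $i$ verify a given NP language, ignoring unused witness bits. Given $x\in\{0,1\}^\ell$ and $n\ge\ell$, choose $L\ge n$ polynomial in $n$ and at least the running time of the verifier. Extend $x$ to length $L$ with random bits, and put $K=\langle i,\ell,L\rangle$.

Draw a standard normal vector. Within each pair of blocks, exchange the contents if necessary so that the block selected by $x$ has the larger sum. If $x$ is uniform, the resulting vector $g$ is again standard normal. Give up in any of the following cases:

- the extended $x$ is zero;
- the two sums in some pair of blocks differ by less than $2L^2$;
- the absolute values on the single channels add up to more than $L^2$.

For uniform $x$ these events have total probability at most $C/L$, because each difference of block sums is $N(0,2L^8)$.

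Otherwise, run the maximizer on $g$ with parameter $K$, and give up if it does. If it returns $A(x',y')$, answer "yes" exactly when $x'=x$.

If the input is not in the language, no member has $x'=x$. If it is in the language, some $A(x,y)$ is a member. This member outweighs every $A(x',y')$ with $x'\ne x$, since the latter loses at least $2L^2$ on the blocks and gains at most $L^2$ on the single channels. The answer is therefore wrong only when the maximizer is wrong. ∎

**Remark 5.2.** Extending a theorem of Hirahara [21], Goldberg, Kabanets, Lu and Oliveira [22] showed that $\mathrm{DistNP}\subseteq\mathrm{AvgBPP}$ implies $\mathrm{UP}\subseteq\mathrm{RTIME}[2^{O(\ell/\log\ell)}]$. Hence $\mathcal P^*$ has no feasible second-order optimal test under a *worst-case* assumption: that some NP problem with unique witnesses cannot be solved in randomized time $2^{O(\ell/\log\ell)}$.

## VI. Examples

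### A. Channel Models

For i.i.d. observations whose LLR has positive variance and a finite fourth moment under noise, (C2) follows from the Berry–Esseen theorem.

It also holds for the stable autoregression of [1, Sec. VI-B]. There $Z_t^k$ is a quadratic form in independent standard normal variables, with bounded eigenvalues, mean $-I_0t+O(1)$ and variance $\sigma^2t+O(1)$. After diagonalization the same theorem applies. Condition (C1) holds for this model when its parameters are rational.

### B. Extended Targets of Unknown Shape

Let the channels be the pixels of a $p\times p$ image. Let $\mathcal P$ consist of the connected sets of $m$ pixels, where $m\le p/2$ and $m/\log K\to\infty$. We show that, for every fixed $\epsilon>0$, a feasible test comes within a factor $1+O(\epsilon)$ of the optimal coefficient for large $K$.

Let $N_j$ be the maximum weight of a connected $j$-subset of $\mathbb Z^2$ containing the origin, under independent standard normal weights. By [23], $N_j/j$ converges almost surely to a finite constant $\mu$. Gaussian concentration gives $\mathsf EN_j/j\to\mu$, and a greedy directed path shows that $\mu>0$. In particular, $w\ge\mathsf EN_m=(\mu+o(1))m$.

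Put $\ell=\lceil\epsilon^{-2}\log K\rceil$, so that $\ell\le m$ for large $K$. Every member of $\mathcal P$ splits into connected pieces of sizes between $\ell$ and $4\ell$. To see this, root a spanning tree at a leaf. While more than $4\ell$ vertices remain, remove a lowest branch with at least $\ell$ vertices; such a branch has at most $3\ell$ vertices. Hence

$$h(g)\le U(g):=m\max\{g_B/|B|:\ B\text{ connected},\ \ell\le|B|\le4\ell\}.$$

There are $K^{O(1/\epsilon^2)}$ sets $B$ to enumerate. Moreover, $U(G)/m$ is bounded by the maximum of at most $4\ell K$ variables distributed as some $N_j/j$, each an $\ell^{-1/2}$-Lipschitz function of the weights. So, for large $K$,

$$\mathsf EU(G)\le m\Big(\mu+o(1)+\sqrt{2\log(4\ell K)/\ell}\Big)\le m(\mu+2\epsilon).$$

Truncate $U$ at $\|g\|_1$ and apply Theorem 4.2.

### C. Cliques in a Network

For lower bounds we use quiet planting, as in [14]. Two sequences of random vectors are *indistinguishable* if the acceptance probabilities of every polynomial-time algorithm on them differ by $o(1)$ as $K\to\infty$.

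**Lemma 6.1.** *Let $G'$ be indistinguishable from $G$. Let $v=v(K)$ be computable in polynomial time, with $v/\sqrt m\to\infty$ and $\mathsf P(h(G')\ge v)\to1$. If a feasible test attains $u$, then $u\ge(1-o(1))v$.*

*Proof.* Take the certifier of level $K$ given by Theorem 4.2. Then $\mathsf P(U(G')\ge v)\to1$, and hence $\mathsf P(U(G)\ge v)\to1$. For a fixed member $A$ of size $m$,

$$\mathsf E[U(G)^-]\le\mathsf E[G_A^-]+K2^{-K}\le\sqrt m+1 .$$

So $u+1/K\ge(1-o(1))v-\sqrt m-1$. ∎

Let the channels be the edges of the complete graph on $p$ vertices. Let $\mathcal P$ consist of the cliques on $k=\lfloor p^\theta\rfloor$ vertices, for rational $\theta\in(0,1/2)$. Then $m=\binom k2$ and $w\le\sqrt{2mk\log p}$.

The planted clique conjecture states that a uniformly random graph is indistinguishable from one with a planted $k$-clique. Give each pair of vertices an independent half-normal weight, with a plus sign if it is an edge and a minus sign otherwise. A uniformly random graph produces $G$. A planted graph produces $G'$ with $\mathsf P(h(G')\ge m/2)\to1$. Under the conjecture, every feasible test therefore loses a factor of order at least $\sqrt{k/\log p}$ in the second term.

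### D. Prior Information That Cannot Be Used

**Theorem 6.1.** *Suppose that one-way functions exist, and let $\epsilon\in(0,1)$ be rational. There is a recognizable class of sets of size $\lfloor K/2\rfloor$ such that, for large $K$,*

$$w\le K^{(1+\epsilon)/2},\qquad\text{whereas}\qquad u\ge(1-o(1))\frac K{\sqrt{2\pi}}$$

*for every $u$ attained by a feasible test. The G-SLRT that uses only the number of affected channels is feasible and attains $K/\sqrt{2\pi}$.*

*Proof.* Put $\ell=\lfloor K^\epsilon\rfloor$ and $j=\lfloor K/2\rfloor-\ell$. By [24], there is a pseudorandom generator $f:\{0,1\}^\ell\to\{0,1\}^{2K}$. Read $f(y)$ modulo $\binom{2j}j$ as the index of a $j$-subset $S(y)$ of the first $2j$ channels. Add one channel from each of $\ell$ further pairs, as selected by $y$. The resulting $2^\ell$ sets form a recognizable class, and $w\le\sqrt{2m\ell\log2}\le K^{(1+\epsilon)/2}$.

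Draw $y$ uniformly and draw a standard normal vector. Permute its first $2j$ coordinates at random, subject to placing the $j$ largest on $S(y)$, and call the result $G'$. A uniform subset in place of $S(y)$ would give a standard normal vector, so $G'$ is indistinguishable from $G$. By the law of large numbers, $\mathsf P(h(G')\ge cK)\to1$ for every $c<1/\sqrt{2\pi}$. Lemma 6.1 gives the lower bound.

Finally, the G-SLRT for all sets of size $m$ only needs to sort the local LLRs [1]. Its width is at most $\sum_k\mathsf EG_k^+=K/\sqrt{2\pi}$, and Theorem 4.1 applies. ∎

## VII. Conclusion and Remarks

First-order optimal detection requires no on-line search of the class. The second term of the null sample size does: its coefficient measures how well the test can certify that no admissible subset has a large LLR. Thus hardness of certification limits every feasible test, and every efficient upper bound on $h$ yields a test whose coefficient is the Gaussian mean of that bound.

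The expansions concern error levels for which $|\log\beta|$ exceeds a fixed power of $K$, and we have not tried to minimize that power. The complete class $\mathcal P^*$ is artificial, and Theorem 5.2 guarantees only an inverse-polynomial gap in the coefficient. The large gaps of Section VI use stronger assumptions. We do not know whether average-case hardness of NP alone forces a constant-factor gap.

## Appendix

We write $\varepsilon$ for any quantity bounded by $Cn^Ca^{-\theta}$, with $\theta>0$ depending only on the model. Such a quantity is smaller than any prescribed power of $1/n$ once $D$ is large enough. For $|A|=m$, put $Y_t^A=\sum_{k\in A}Y_t^k$. Then

$$Z_t^A+a=\sigma\sqrt t\,(Y_t^A-c_t),\qquad c_t=\frac{mI_0t-a}{\sigma\sqrt t}.\tag{5}$$

We have $s/t_*\le Ca^{-1/2}$ and $1/s=\varepsilon$. For large $D$, every $t=t(x)$ with $x\in\mathcal X$ therefore satisfies

$$t_*/2\le t\le2t_*,\qquad|c_t-x|\le1/n,\qquad\sigma\sqrt t\ge n^4.\tag{6}$$

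For a random variable $W$, let $\Sigma(W)=-R+\eta\sum_{x\in\mathcal X}\mathsf P(W>x)$. Counting the grid points below $W$ gives

$$\mathsf E\min(W,R)\le\Sigma(W)\le\mathsf E\max(W,-R)+\eta.\tag{7}$$

We also use $\mathsf E(\|G\|_1-R)^+\le K^2/R\le1/n$.

### A. Proof of Lemma 4.1

*Error control.* Rule (i) implies $\hat Z_t\le-a-1$. Suppose that rule (ii) applies and the certifier has not erred. Then

$$h(Y_t)\le\sqrt{1+\eta^2}\,(x-4/n)+\eta\|\xi\|_1\le x-\frac5{2n}.$$

By (5) and (6), $Z_t^A\le-a-1$ for all members of size $m$. The first inequality in (ii) gives the same bound for larger members.

Thus $\hat Z_\nu\le-a-1$ unless one of at most $2n^6$ evaluations errs. By (1), the type-II error is at most $e^{-a-1}+2n^62^{-2a}\le\beta$. If $U=h$, no evaluation errs, so $\hat\tau\le\nu$.

*Grid times.* Let $t=t(x)$ with $x\in\mathcal X$. By (C2),

$$\int|\mathsf P_0(Y_t^k\le y)-\Phi(y)|\,dy\le C\int\min(t^{-\gamma},y^{-4})\,dy\le Ct^{-3\gamma/4}.$$

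So $Y_t$ can be coupled with $G$ in such a way that $\mathsf E\|Y_t-G\|_1=\varepsilon$. The total variation distance between the laws of $Y_t+\eta\xi$ and $G+\eta\xi$ is at most $\mathsf E\|Y_t-G\|_1/\eta$. Hence the input to $U$ in (ii) is within $\varepsilon$ of a standard normal vector in total variation.

If the first inequality in (ii) fails, then for some $k$,

$$(m+1)Y_t^k>c_t+\frac{I_0t-1}{\sigma\sqrt t}\ge\frac{\sqrt t}{C}.$$

This has probability $\varepsilon$ by the fourth moment bound. Also $\mathsf P(\|\xi\|_1>n^2)\le2ne^{-n^2/2}$.

Put $W=(\nu-1-t_*)/s$. Since $W>x$ implies $\nu>t(x)$,

$$\mathsf P_0(W>x)\le\mathsf P\big(U(G)+4/n>x\big)+2ne^{-n^2/2}+\varepsilon .$$

Sum over $\mathcal X$, and use (7) and $U(G)\ge-\|G\|_1$. This gives

$$\mathsf E_0\min(W,R)\le\mathsf EU(G)+C/n .$$

*Late times.* Let $x\ge R$ be real and $t=t(x)$. If $\nu>t$, rule (i) fails at $t$, so $mY_t^k>\frac x2\sqrt{t_*/t}$ for some $k$. Since $t/t_*\le2+Cx/\sqrt a$, the fourth moment bound gives

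$$\mathsf P_0(W>x)\le Cn^5\big(x^{-4}+a^{-1}x^{-2}\big).$$

The integral of this bound over $[R,\infty)$ is at most $C/n$. Thus $\mathsf E_0W\le\mathsf EU(G)+C/n$, and the claim follows because $1/s=\varepsilon$. ∎

### B. Proof of Lemma 4.2

*Construction.* Let $B=\lceil4\sqrt{\log n}\rceil$ and $\Omega=[-B,B)^K$. Partition $[-B,B)$ into intervals of length $\eta$, and hence $\Omega$ into cubes. Each interval has standard normal probability at least $2n^{-c}$, for an absolute integer constant $c$.

Let $t=t(x)$ with $x\in\mathcal X$. By (C2), the null probability that $Y_t^k$ falls in a given interval differs from the normal probability by $\varepsilon$, so it is at least $n^{-c}$. By independence of the channels, every cube $Q$ satisfies

$$\mathsf P_0(Y_t\in Q)\ge n^{-cK},\qquad\mathsf P(G\in Q)\ge(1-\varepsilon)\,\mathsf P_0(Y_t\in Q).\tag{8}$$

Moreover, $\mathsf P_0(Y_t\notin\Omega)\le2n^{-7}+\varepsilon$.

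If $g\notin\Omega$, put $V=R$ and $U(g)=\|g\|_1$. Otherwise let $Q$ be the cube containing $g$, and perform the following trial for each $x\in\mathcal X$, with $t=t(x)$.

1. Separately for each channel $k$, simulate noise paths of length $t$ until $Y_t^k$ falls in the $k$th side of $Q$, making at most $n^{c+2}$ attempts.
2. If all $K$ paths are found, run the test on them. The trial *succeeds* if the test accepts the null hypothesis by time $t$.

The success probability lies between $\phi_x(Q)-ne^{-n^2}$ and $\phi_x(Q)$, where

$$\phi_x(Q)=\mathsf P_0(\tau\le t,\ d=0\mid Y_t\in Q).$$

Let $V$ be the least $x$ whose trial succeeds, with $V=R$ if none does. Let $U(g)$ be $V+3/n$, truncated to $[-\|g\|_1,\|g\|_1]$.

*Validity for every input.* Suppose that $h(g)>x+3/n$, and let $A$ attain $h(g)$. On $\{Y_t\in Q\}$ we have $Y_t^A\ge h(g)-K\eta$. By (5) and (6), $Z_t^A\ge-a+n^3$ on this event. A change of measure and (8) give

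$$e^{-a}\ge\mathsf P^A(\tau\le t,\ d=0,\ Y_t\in Q)\ge e^{-a+n^3}n^{-cK}\phi_x(Q).$$

Hence $\phi_x(Q)\le e^{-n^2}$. Since $h(g)\le KB\le R$, a union bound gives

$$\mathsf P\big(V+3/n<h(g)\big)\le2n^6e^{-n^2}\le2^{-n}.$$

So $U$ is a certifier of level $n$. Truncation can increase the output only on this exceptional event, and then by at most $R$. Therefore

$$\mathsf EU(G)\le\mathsf EV+3/n+R2^{-n}+\mathsf E(\|G\|_1-R)^+\le\mathsf EV+C/n,\tag{9}$$

where $V$ is now computed on input $G$.

*The mean.* Put $T=(\tau-t_*)/s$. By (8), trial $x$ is performed and succeeds with probability at least

$$(1-\varepsilon)\,\mathsf P_0\big(\tau\le t(x),\ d=0,\ Y_{t(x)}\in\Omega\big)-ne^{-n^2}.$$

Since $\tau>t(x)$ implies $T>x$,

$$\mathsf P(V>x)\le\mathsf P_0(T>x)+\alpha+2n^{-7}+ne^{-n^2}+\varepsilon .$$

Sum over $\mathcal X$, and use (7) and $\alpha\le1/a$. This gives

$$\mathsf EV\le\mathsf E_0T+\mathsf E_0(-R-T)^++C/n.\tag{10}$$

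It remains to bound the lower tail of $T$, which is at least $-t_*/s$. Fix a member $A$ of size $m$. For $R\le y\le t_*/s$, put $t=\lfloor t_*-sy\rfloor$ and $z=\sigma\sqrt{t_*}\,y/2\ge y$. A change of measure gives

$$\mathsf P_0(\tau\le t,\ d=0,\ Z_t^A+a>z)\le e^{-z}.$$

On the other hand, $Z_t^A+a\ge\sigma\sqrt t\,Y_t^A+2z$, so $Z_t^A+a\le z$ forces $Y_t^A\le-y/2$. Hence

$$\mathsf P_0(T\le-y)\le\alpha+e^{-y}+CK^4y^{-4}.$$

Integrating over $y$, and using $\alpha t_*/s\le C\sqrt{n/a}$, we obtain

$$\mathsf E_0(-R-T)^+\le\alpha t_*/s+e^{-R}+Cn^4R^{-3}\le C/n .$$

Together with (9) and (10), this proves the lemma. ∎

### C. Finite Precision

An algorithm reads a real input by requesting approximations to it. Its running time may also depend polynomially on the length of the integer part. Condition (C1) means that computation to $j$ digits, and simulation of $j$ digits within total variation $2^{-j}$, take time polynomial in $t$ and $j$.

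In Lemmas 4.1 and 4.2, $Y_t^k$ may be replaced by a rational number within $1/t$ of it, computed from stream $k$. This preserves (C2) and changes $Y_t^A$ at grid times by $\varepsilon$, which the margins of order $1/n$ absorb. Simulated data are needed only to the polynomially many digits that are read, and the error bounds leave room for an exponentially small simulation error.

Every comparison on which the correctness of an answer depends either has an inverse-polynomial margin or can be rounded in the safe direction. Rounding affects the remaining comparisons only with exponentially small probability.
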